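\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Distributionally Robust Reconstructions for Linear Inverse Problems\\ Are Learnable at a Rate Set by the Truncated SVD}
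\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lipschitz operators between infinite-dimensional spaces cannot be learned at any algebraic rate. We show that distributionally robust reconstructions for linear inverse problems can, and we determine the rate. Let $H$ be a compact linear operator on an infinite-dimensional separable Hilbert space. Signals follow an unknown prior on the unit ball, and an adversary perturbs the exact measurements by noise of mean squared norm at most $\eps$. Let $k$ be the number of singular values of $H$ above $\sqrt\eps$. Given $n$ clean samples, the minimax excess of the worst-case mean squared error over that of the best measurable reconstruction is of order $n^{-2/(k+2)}$ if $k\ge2$, and of order $n^{-1/2}$ if $k=1$. No regularity of the prior is assumed. If $H$ is Hilbert--Schmidt, the same rates hold when it is unknown and only signal--measurement pairs are observed. We also show that, for every such prior, an optimal reconstruction consists of a truncated SVD of rank at most $k$, a Lipschitz map that predicts the discarded components from the retained ones, and one Landweber step. In contrast, if $H$ has infinite rank and $k\ge1$, the Lipschitz-penalized upper bound on the robust risk cannot be minimized from samples at any uniform algebraic rate, and the pointwise adversarial risk cannot be minimized at any uniform rate.
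\end{abstract}

\section{Introduction}
An inverse problem asks for a signal $x$ given a noisy version of $Hx$. A learned reconstruction $G$ is usually fitted under one noise model, and it may fail under another. Van Maarschalkerwaart, Mukherjee, Brune and Carioni \cite{source} address this with distributionally robust optimization (DRO). Their $P(Y|X)$-DRO model fixes the prior $\mu$ of the signal and lets an adversary change the conditional law of the measurement within a transport budget $\eps$. When the nominal measurements are noise-free, as in their experiments, the robust risk is
\begin{equation}\label{eq:risk}
I_\mu(G):=\sup\Big\{\E\|G(v)-x\|^2:\ x\sim\mu,\ \ \E\|v-Hx\|^2\le\eps\Big\},
\end{equation}
where the supremum runs over joint laws of $(x,v)$. They prove strong duality and bound $I_\mu(G)$ by
\begin{equation}\label{eq:lip}
U_\mu(G):=\Big(\|G(Hx)-x\|_{L^2(\mu)}+L_G\sqrt\eps\Big)^2,
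\end{equation}
where $L_G$ is the Lipschitz constant of $G$. In a linear experiment they observe that the trained operator behaves like a truncated singular value decomposition (SVD).

This leaves two questions. Can a minimizer of \eqref{eq:risk} be learned from finitely many signals? And does the truncation mean anything for nonlinear reconstructions?

The outlook for the first question appears poor. The familiar guarantee of Wasserstein DRO needs the true law to lie in the ambiguity set around the empirical law \cite{EK}. That never happens here for a nonatomic prior, because the adversary cannot move the signals. The bound \eqref{eq:lip} suggests learning a Lipschitz operator instead, but in infinite dimensions that task has no algebraic rate \cite{AMP}.

We show that the answer to the second question settles the first. With a multiplier $\lambda$ for the budget, an adversary who makes $x$ and $x'$ indistinguishable gains in proportion to $q_\lambda(x-x')$, where
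\begin{equation}\label{eq:q}
q_\lambda(x):=\|x\|^2-\lambda\|Hx\|^2 .
\end{equation}
If $H$ is compact, this quadratic form has only finitely many negative directions, namely the singular vectors with $\lambda\sigma_j^2>1$. In every other direction it is worth the adversary's while to erase information. As a result, the part of an optimal reconstruction that depends on the prior is a function of finitely many variables. Their number determines the exponent of the learning rate.

\paragraph{Main contributions} Throughout, $H$ is linear and compact, the prior is any probability measure on the unit ball of an infinite-dimensional Hilbert space, and $k$ counts the singular values above $\sqrt\eps$.
\begin{enumerate}
\item We prove that the minimax excess robust risk, relative to all Borel reconstructions, is of order $n^{-2/(k+2)}$ for $k\ge2$ and $n^{-1/2}$ for $k=1$ (Theorem~\ref{th:main}). The bounds hold for every $n$, have no logarithmic factors, and their constants do not grow with $k$.
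\item We identify an optimal architecture: a truncated SVD, a learned continuation of it, and one Landweber step (Theorem~\ref{th:arch}).
\item We show that the truncation level can be chosen from the data (Corollary~\ref{cor:adapt}), and that a Hilbert--Schmidt operator need not be known (Theorem~\ref{th:unknown}).
\item We show that these rates are specific to \eqref{eq:risk}. For $H$ of infinite rank and $k\ge1$, the bound \eqref{eq:lip} has no uniform algebraic rate and the pointwise adversarial risk has no uniform rate at all (Theorem~\ref{th:compare}).
\end{enumerate}

\paragraph{Organization of the paper} Section~\ref{sec:setting} fixes the model and states the main theorem. Section~\ref{sec:dual} develops the duality, and Section~\ref{sec:arch} derives the architecture. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds. Section~\ref{sec:compare} compares robust objectives. The appendices contain the deferred proofs.

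\subsection{Related Work}
Generalization bounds for Wasserstein DRO usually concern a prescribed hypothesis class and depend on its complexity \cite{LR,SND,Gao}. Liu, Jiao, Wang and Huang \cite{LJWH} treat nonparametric regression in a fixed finite dimension, with a H\"older class as benchmark. Online versions are studied in \cite{CFS}. Optimal robust linear estimators are analyzed in \cite{NSKE} for elliptical nominal laws and in \cite{KSH} for subspace signals. Here the dimension is infinite and the benchmark is the best measurable map.

In operator learning, Adcock, Maier and Parhi \cite{AMP} prove that Lipschitz and H\"older operators have no algebraic minimax rate; see also \cite{KLM}. Algebraic rates are known under structural restrictions, for example for holomorphic operators \cite{RWZ} and for learned Tikhonov regularizers \cite{ADLRS}. We impose no such restriction on the target. The structure comes from the robust objective.

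The geometry we use comes from Bayesian persuasion and martingale transport. Convex dual functions appear in Dworczak and Martini \cite{DM}. In finite dimensions, Kramkov and S\^irbu \cite{KS} and Malamud and Schrimpf \cite{MS} show that optimal posterior means for an indefinite quadratic form lie on a Lipschitz graph whose dimension is given by the signature. Our Lemma~\ref{lem:ext} is a Hilbert-space form of the minimality property of Fitzpatrick functions \cite[Theorem A.3]{KS}. Continuing a truncated SVD by a network was proposed by Schwab, Antholzer and Haltmeier \cite{SAH}, who proved convergence rates as the noise vanishes. Theorem~\ref{th:arch} shows that their architecture, followed by one Landweber step, contains an exact minimizer of \eqref{eq:risk}.

Our learner uses known ideas from online learning: grids with a quadratic discretization error, as in calibration and swap regret \cite{FH,Fish}; chaining over scales \cite{GG}; and online ridge regression and exponentiated gradient updates \cite{CL}. To our knowledge, neither an algebraic rate for \eqref{eq:risk} in infinite dimensions nor the role of the spectrum in its exponent was known.

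\section{Learning a Distributionally Robust Reconstruction}\label{sec:setting}
Let $X,Y$ be real separable Hilbert spaces with $\dim X=\infty$, and let $\Ball$ be the closed unit ball of $X$. Let $H:X\to Y$ be linear and compact, with singular values $\sigma_1\ge\sigma_2\ge\dots$, padded with zeros if the rank is finite. Choose orthonormal $e_1,e_2,\dots$ with $H^*He_j=\sigma_j^2e_j$, and put $X_r=\spn(e_1,\dots,e_r)$. Then $\|Hx\|\le\sigma_{r+1}\|x\|$ on $X_r^\perp$.

Fix $\eps>0$. For $\mu\in P(\Ball)$ define
\[
V_\mu:=\inf\{I_\mu(G):\ G:Y\to X\text{ Borel}\}.
\]
The map $G=0$ shows that $V_\mu\le1$. Projecting the values of $G$ onto $\Ball$ never increases its risk.

\begin{definition}[Minimax excess risk]
A \emph{learner} is a Borel map $\Ball^n\times Y\to X$. It turns independent samples $x_1,\dots,x_n\sim\mu$ into a reconstruction $\hat G$. For $\beta\in(0,1]$ put
\[
\M_n(\beta):=\inf_{\hat G}\ \sup_{\mu\in P(\Ball):\,V_\mu\le\beta}\ \E\big[I_\mu(\hat G)-V_\mu\big].
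\]
\end{definition}

The choice $\beta=1$ allows every prior. Unless stated otherwise, the learner knows $H$, $\eps$ and $\beta$. Each of our estimates compares $I_\mu(\hat G)$ with a Borel function of the sample, so the upper bounds hold for the outer expectation and the lower bounds for the inner one.

The two spectral quantities that matter are
\begin{equation}\label{eq:k}
k:=\#\{j:\ \eps/\sigma_j^2<\beta\},\qquad \Delta:=\prod_{j\le k}\sigma_j\sqrt{\beta/\eps}\ \ge1 .
\end{equation}
Thus $k$ counts the modes whose amplified noise stays below the error level $\beta$. This is the classical cut-off rule for the truncated SVD.

\begin{theorem}[Minimax rate]\label{th:main}
The following hold for every $n\ge1$.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item $\M_n(\beta)\le 124\,(\Delta/n)^{2/(k+2)}+32\,n^{-1/2}$.
\item If $k\ge2$ and $\tau:=\frac12\big(1-\eps/(\beta\sigma_k^2)\big)$, then
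\[
\M_n(\beta)\ge\frac{\beta\tau^2}{20000}\,\min\big\{1,(\Delta/n)^{2/(k+2)}\big\}.
\]
\item If $k\ge1$ and $p:=\eps/\sigma_1^2$, then $\M_n(\beta)\ge p(1-p)/(128\sqrt n)$.
\end{enumerate}
In particular, $\M_n(\beta)\asymp n^{-2/(k+2)}$ for $k\ge2$, and $\M_n(\beta)\asymp n^{-1/2}$ for $k=1$.
\end{theorem}

For $k\ge2$ the second term in (i) is at most a constant times the first. So (i) and (ii) determine $\M_n(\beta)$ for all $n$, up to a factor that depends only on $\beta$ and on the gap $\tau$ at the cut-off. The singular values below the cut-off play no role, however slowly they decay.

\section{Duality Theory for Unrestricted Reconstructions}\label{sec:dual}
The dual formulation in \cite{source} involves the potential
\[
\phi_{\lambda,G}(x):=\sup_{v\in Y}\ \|G(v)-x\|^2-\lambda\|v-Hx\|^2 .
\]
We describe these potentials without reference to $G$.

\begin{definition}[Certificates]
For $\lambda\ge0$, a \emph{$\lambda$-certificate} is a bounded continuous function $\psi:\Ball\to[0,\infty)$ such that $\psi-q_\lambda$ is convex. Its value is $J_\mu(\lambda,\psi):=\lambda\eps+\int\psi\,d\mu$.
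\end{definition}

Since $q_\lambda$ is affine in $\lambda$, the set of such pairs $(\lambda,\psi)$ is convex. A $\lambda$-certificate is also a $\lambda'$-certificate for every $\lambda'\ge\lambda$. Directly from \eqref{eq:risk},
\begin{equation}\label{eq:weak}
\phi_{\lambda,G}\le\psi\ \text{ on }\Ball\quad\Longrightarrow\quad I_\mu(G)\le J_\mu(\lambda,\psi).
\end{equation}

The next statement rests on the usual strong duality argument \cite{BM}, which is short in this setting.

\begin{proposition}[Optimal certificate]\label{prop:dual}
For every $\mu\in P(\Ball)$ there are $\lambda\in[0,V_\mu/\eps]$ and a $\lambda$-certificate $\psi$ with $J_\mu(\lambda,\psi)\le V_\mu$.
\end{proposition}
\begin{proof}
Let $G:Y\to\Ball$ be Borel, and let $I(t)$ be its risk \eqref{eq:risk} with budget $t\ge0$. The function $I$ is nondecreasing, at most $4$, and concave, because joint laws can be mixed. Let $\lambda\ge0$ be a supergradient at $\eps$. Every joint law with finite cost $t$ then satisfies
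\[
\E\big[\|G(v)-x\|^2-\lambda\|v-Hx\|^2\big]\le I(t)-\lambda t\le I_\mu(G)-\lambda\eps .
\]
The graph of $G$ is separable, so $\phi_{\lambda,G}$ is a supremum over one sequence $v_1,v_2,\dots$. Let $v$ be the best of $v_1,\dots,v_m$ for the given $x$, and let $m\to\infty$. Monotone convergence gives $\lambda\eps+\int\phi_{\lambda,G}\,d\mu\le I_\mu(G)$.

Taking $v=Hx$ shows that $0\le\phi_{\lambda,G}\le4$. The function $\phi_{\lambda,G}-q_\lambda$ is a supremum of affine functions. Only points $v$ with $\lambda\|v-Hx\|^2\le4$ matter in the supremum, so $\phi_{\lambda,G}$ is Lipschitz on $\Ball$, with a constant controlled by $\lambda\sigma_1^2$. Hence it is a $\lambda$-certificate.

Apply this along a minimizing sequence of maps $G$. The multipliers are at most $4/\eps$, so the certificates are uniformly bounded and uniformly Lipschitz. As $\Ball$ is separable, a subsequence converges pointwise, together with its multipliers. The limit is a certificate with $J_\mu(\lambda,\psi)\le V_\mu$. Finally, $\psi\ge0$ gives $\lambda\eps\le V_\mu$.
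\end{proof}

\begin{lemma}[Lipschitz graph under a certificate]\label{lem:ext}
Let $A,B$ be bounded operators on $X$ with $q_\lambda(x)=\|Bx\|^2-\|Ax\|^2$, and let $\psi$ be a $\lambda$-certificate. There is a $1$-Lipschitz map $f:X\to B(\Ball)$ such that
\[
\|f(u)-Bx\|^2-\|u-Ax\|^2\le\psi(x)\qquad\text{for all }u\in X,\ x\in\Ball .
\]
\end{lemma}
\begin{proof}
We adapt the proof of Kirszbraun's theorem. Call a set $\mathcal S$ of triples $(a,b,s)\in X\times B(\Ball)\times[0,\infty)$ \emph{admissible} if
\[
\Var_p(b)-\Var_p(a)\le\E_p\,s
\]
for every finitely supported probability $p$ on $\mathcal S$. Here $\Var_p(a)=\E_p\|a-\E_pa\|^2$. The triples $(Ax,Bx,\psi(x))$, $x\in\Ball$, form an admissible set. Indeed, with $\bar x=\E_px$, convexity and $\psi\ge0$ give
\[
\E_p\psi\ge\psi(\bar x)+\E_pq_\lambda-q_\lambda(\bar x)\ge\Var_p(Bx)-\Var_p(Ax).
\]

Let $\mathcal S$ be admissible and $u\in X$. We claim that some $y\in B(\Ball)$ satisfies
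\begin{equation}\label{eq:onepoint}
\|y-b\|^2-\|u-a\|^2\le s\qquad\text{for all }(a,b,s)\in\mathcal S .
\end{equation}
Since $B(\Ball)$ is convex and weakly compact, it suffices to treat finitely many triples. By the minimax theorem, it then suffices to satisfy \eqref{eq:onepoint} on average under each $p$. The choice $y=\E_pb$ does so, because $\E_p\|u-a\|^2\ge\Var_p(a)$.

The set $\mathcal S\cup\{(u,y,0)\}$ is again admissible. For $p'=tp+(1-t)\delta_{(u,y,0)}$ we have
\[
\Var_{p'}(b)=t^2\Var_p(b)+t(1-t)\,\E_p\|b-y\|^2,
\]
and likewise for $a$. So the difference of the variances is at most $\big(t^2+t(1-t)\big)\E_ps=\E_{p'}s$.

Add the points $u$ of a dense sequence one at a time, and put $f(u)=y$. By \eqref{eq:onepoint}, $f$ is $1$-Lipschitz and satisfies the required inequality on this sequence. Extend it by continuity.
\end{proof}

\section{Explicit Optimal Reconstructions and the Truncated SVD}\label{sec:arch}
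If $\sigma_r>0$, let $H_r^\dagger v:=\sum_{j\le r}\sigma_j^{-2}\ip{v}{He_j}e_j$ be the truncated SVD of rank $r$. Put $H_0^\dagger=0$.

\begin{theorem}[Optimal architecture]\label{th:arch}
Let $\psi$ be a $\lambda$-certificate and $r=\#\{j:\lambda\sigma_j^2>1\}$. There is a Lipschitz map $\Psi:X_r\to X_r^\perp$ such that the reconstruction
\begin{equation}\label{eq:arch}
G(v)=z+\lambda H^*(v-Hz),\qquad z=H_r^\dagger v+\Psi(H_r^\dagger v),
\end{equation}
satisfies $\phi_{\lambda,G}\le\psi$ on $\Ball$. Consequently, for every $\mu\in P(\Ball)$, the value $V_\mu$ is attained by a map of the form \eqref{eq:arch} with $\lambda\le V_\mu/\eps$.
\end{theorem}
\begin{proof}
Put $A=(\lambda H^*H-I)_+^{1/2}$ and $B=(I-\lambda H^*H)_+^{1/2}$, and take $f$ from Lemma~\ref{lem:ext}. The operator $A$ vanishes on $X_r^\perp$, and $B$ vanishes on $X_r$. Since $H$ is compact, $B$ has closed range, so its pseudo-inverse $B^\dagger$ is bounded. Define $\Psi(p)=B^\dagger f(Ap)\in X_r^\perp$. For $z=p+\Psi(p)$ we get $Az=Ap$ and $Bz=f(Az)$. Hence
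\begin{equation}\label{eq:graph}
q_\lambda(z-x)\le\psi(x)\qquad\text{for all }x\in\Ball .
\end{equation}

Now take $p=H_r^\dagger v$, and write $w=v-Hz$ and $d=z-x$. The cross terms cancel in
\begin{align*}
\|G(v)-x\|^2-\lambda\|v-Hx\|^2&=\|d+\lambda H^*w\|^2-\lambda\|Hd+w\|^2\\
&=q_\lambda(d)+\lambda\big(\lambda\|H^*w\|^2-\|w\|^2\big).
\end{align*}
By the choice of $p$, the vector $H^*w$ lies in $X_r^\perp$. Thus $\|H^*w\|^2=\ip{w}{HH^*w}\le\sigma_{r+1}\|w\|\,\|H^*w\|$. As $\lambda\sigma_{r+1}^2\le1$, the last bracket is nonpositive, and \eqref{eq:graph} gives $\phi_{\lambda,G}\le\psi$. The final assertion follows from Proposition~\ref{prop:dual} and \eqref{eq:weak}.
\end{proof}

The map \eqref{eq:arch} is the linear filter $\sigma\mapsto\min\{1/\sigma,\lambda\sigma\}$ plus the correction $(I-\lambda H^*H)\Psi(H_r^\dagger v)$. Once $\lambda$ is fixed, the prior enters only through a function of the $r$ retained coefficients. This is a precise nonlinear form of the truncation seen in \cite{source}. If $\mu$ is carried by a known closed subspace, the same proof applies to the restriction of $H$ to it, so $r$ is at most the dimension of that subspace.

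For learning we need a reconstruction that depends measurably on the certificate. Define
\begin{equation}\label{eq:decoder}
G_{\lambda,\psi}(v):=\argmin_{z\in\Ball}\ \sup_{x\in\Ball}\ \big[\|z-x\|^2-\lambda\|v-Hx\|^2-\psi(x)\big].
\end{equation}
The bracket is strongly convex in $z$ and concave in $x$. The minimizer is therefore unique, and it is continuous in $(v,\lambda,\psi)$, with the supremum norm on $\psi$. Projecting \eqref{eq:arch} onto $\Ball$ shows that the minimum is nonpositive. By \eqref{eq:weak},
\begin{equation}\label{eq:decoderbound}
I_\mu(G_{\lambda,\psi})\le J_\mu(\lambda,\psi).
\end{equation}
It remains to learn a good certificate.

\section{Learning at the Optimal Rate}\label{sec:upper}
\subsection{Algorithm}
Put $\Lambda=\beta/\eps$, $A=(\Lambda H^*H-I)_+^{1/2}$ and $B=(I-\Lambda H^*H)_+^{1/2}$. For $\theta\in[0,1]$ let $B_\theta=\big((1-\theta)I+\theta B^2\big)^{1/2}$. This is a contraction, and
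\begin{equation}\label{eq:split}
q_{\theta\Lambda}(x)=\|B_\theta x\|^2-\theta\|Ax\|^2 .
\end{equation}

The set $\mathcal E=A(\Ball)$ is an ellipsoid in $X_k$. Let $N(h)$ be the largest number of points of $\mathcal E$ with mutual distances at least $h$. Then
\begin{equation}\label{eq:packing}
N(h)\le\Delta\,(3/h)^k\quad\text{if }h\le1,\qquad\quad N(3h)\le N(h)/2\quad\text{if }N(3h)\ge2 .
\end{equation}
For the first bound, let $\mathcal E'\subset X_k$ be the ellipsoid with semi-axes $\sqrt\Lambda\sigma_j\ge1$. Disjoint balls of radius $h/2$ around the points lie in $\frac32\mathcal E'$, and we compare volumes. For the second, take a $3h$-separated set and give each point a companion at distance $h$ on the segment towards another point. The doubled set is $h$-separated.

Fix $h\in(0,1]$ and put $h_i=3^ih$. Let $\mathcal N_i\subset\mathcal E$ be an $h_i$-separated set with $N(h_i)$ points. Every point of $\mathcal E$ is within $h_i$ of $\mathcal N_i$. Let $i_*$ be the first level with only one point, and call that point $o$. For $i<i_*$, give each $u\in\mathcal N_i$ a parent $\pi u\in\mathcal N_{i+1}$ within distance $3h_i$. This makes the disjoint union $\mathcal T$ of the levels $0,\dots,i_*$ a tree with root $o$. For $m:\mathcal T\to X$ define
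\[
\pen(m):=\|m(o)\|^2+\sum_{i<i_*}\sum_{u\in\mathcal N_i}h_i^{-2}\|m(u)-m(\pi u)\|^2 .
\]

Set $\eta=1/(10\sqrt n)$ and $\theta_1=1$. For $t=1,\dots,n$, do the following.
\begin{enumerate}
\item Let $m_t$ minimize $\pen(m)+\sum_{s<t}\|m(u_s)-x_s\|^2$. Put $\lambda_t=\theta_t\Lambda$ and
\[
\psi_t(x):=h^2+\max_{u\in\mathcal N_0}\Big(\|B_{\theta_t}(m_t(u)-x)\|^2-\theta_t\|u-Ax\|^2\Big).
\]
\item Read $x_t$, and let $u_t\in\mathcal N_0$ be the first maximizer at $x=x_t$.
\item Let $\gamma_t$ be the slope of the affine function
\[
\ell_t(\theta):=\theta\Lambda\eps+\|B_\theta(m_t(u_t)-x_t)\|^2-\theta\|u_t-Ax_t\|^2 .
\]
Let $\theta_{t+1}$ be the point of $[5\eta,1]$ nearest to $\theta_te^{-\eta\gamma_t}$.
\end{enumerate}
The output is $\hat G=G_{\bar\lambda,\bar\psi}$, where $(\bar\lambda,\bar\psi)$ is the average of the pairs $(\lambda_t,\psi_t)$. In words, each sample is filed under the grid point that the adversary would choose for it, and a smoothed mean is kept at each grid point.

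The minimizer $m_t$ is unique. It takes values in $\Ball$, because projecting onto $\Ball$ does not increase the objective. By \eqref{eq:split}, $\psi_t-q_{\lambda_t}$ is a maximum of affine functions. Choosing $u$ nearest to $Ax$ shows that $\psi_t\ge0$. So $\psi_t$ is a $\lambda_t$-certificate with values in $[0,5]$, and $\bar\psi$ is a $\bar\lambda$-certificate. The price of using a grid is thus $h^2$, and no smoothness was needed for this.

\subsection{Regret and Excess Risk}
The following two lemmas hold for arbitrary $x_1,\dots,x_n\in\Ball$. Their proofs are in Appendix~\ref{app:online}.

\begin{lemma}[Multiplier updates]\label{lem:mult}
For every $\theta\in[5\eta,1]$ we have $\sum_t\ell_t(\theta_t)\le\sum_t\ell_t(\theta)+27\sqrt n$.
\end{lemma}

\begin{lemma}[Regression on the tree]\label{lem:tree}
For every linear contraction $C$ on $X$ and every $1$-Lipschitz map $g:\mathcal E\to\Ball$,
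\[
\sum_t\|C(m_t(u_t)-x_t)\|^2\le\sum_t\|g(u_t)-Cx_t\|^2+43N(h)+8nh^2+4\sqrt n .
\]
\end{lemma}

\begin{theorem}[Regret against all certificates]\label{th:regret}
For all $x_1,\dots,x_n\in\Ball$, every $\lambda\in[0,\Lambda]$ and every $\lambda$-certificate $\psi$,
\[
\sum_t\big(\lambda_t\eps+\psi_t(x_t)\big)\le\sum_t\big(\lambda\eps+\psi(x_t)\big)+9nh^2+43N(h)+32\sqrt n .
\]
\end{theorem}
\begin{proof}
Raising $\lambda$ to $5\eta\Lambda$ if necessary costs at most $5\eta n=\sqrt n/2$. So assume that $\lambda=\theta\Lambda$ with $\theta\in[5\eta,1]$. Apply Lemma~\ref{lem:ext} to the decomposition \eqref{eq:split}, and put $g(u)=f(\sqrt\theta\,u)$. Then $g$ is $1$-Lipschitz, takes values in $\Ball$, and satisfies
\begin{equation}\label{eq:comparator}
\|g(u)-B_\theta x\|^2-\theta\|u-Ax\|^2\le\psi(x)\qquad\text{for all }u\in\mathcal E,\ x\in\Ball .
\end{equation}
By construction, $\lambda_t\eps+\psi_t(x_t)=h^2+\ell_t(\theta_t)$. Lemma~\ref{lem:mult}, followed by Lemma~\ref{lem:tree} with $C=B_\theta$, bounds the sum of these terms by
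\[
\sum_t\Big(\lambda\eps+\|g(u_t)-B_\theta x_t\|^2-\theta\|u_t-Ax_t\|^2\Big)+9nh^2+43N(h)+31\sqrt n .
\]
Now use \eqref{eq:comparator}. It holds for every $u$, so the dependence of $u_t$ on $x_t$ does no harm.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(i)]
Let $V_\mu\le\beta$. The pair $(\lambda,\psi)$ of Proposition~\ref{prop:dual} has $\lambda\le\Lambda$. Since $(\lambda_t,\psi_t)$ depends only on $x_1,\dots,x_{t-1}$, Theorem~\ref{th:regret} gives
\[
\E J_\mu(\bar\lambda,\bar\psi)=\frac1n\sum_t\E\big[\lambda_t\eps+\psi_t(x_t)\big]\le V_\mu+9h^2+\frac{43N(h)}n+\frac{32}{\sqrt n}.
\]
Take $h=3(\Delta/n)^{1/(k+2)}$. If $h\le1$, then \eqref{eq:packing} gives $N(h)/n\le(\Delta/n)^{2/(k+2)}$, and \eqref{eq:decoderbound} completes the proof. If $h>1$, the claimed bound exceeds $1$. We then output the certificate $(\lambda,\psi)=(0,\|\cdot\|^2)$, whose value is at most $1$.
\end{proof}

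By Theorem~\ref{th:arch}, each learned certificate is also realized by a map of the form \eqref{eq:arch}.

\subsection{Unknown Truncation Level and Unknown Operator}
The parameter $\beta$ can be chosen from the data.

\begin{corollary}[Data-driven truncation]\label{cor:adapt}
There is a learner, knowing only $H$ and $\eps$, such that for all $n\ge2$ and every $\mu\in P(\Ball)$,
\[
\E\big[I_\mu(\hat G)-V_\mu\big]\le C(H,\eps)\,n^{-2/(2+\max\{k_\mu,2\})},\qquad k_\mu:=\#\{j:\eps/\sigma_j^2<V_\mu\}.
\]
\end{corollary}
\begin{proof}
Let $K=\#\{j:\sigma_j^2>\eps\}$ and $\beta_r=\eps/\max\{\eps,\sigma_{r+1}^2\}$ for $0\le r\le K$. The number \eqref{eq:k} for $\beta_r$ is at most $r$, and $V_\mu\le\beta_{k_\mu}$. Learn one certificate for each $\beta_r$ from half of the sample. Keep the one with the smallest empirical mean of $\bar\lambda\eps+\bar\psi$ on the other half. These functions take values in $[0,6]$, so by Hoeffding's inequality the selection costs $O\big(\sqrt{\log(K+2)/n}\big)$ in expectation.
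\end{proof}

The forward operator can also be learned, from noise-free pairs.

\begin{theorem}[Unknown forward operator]\label{th:unknown}
There is a learner that knows only $\eps$ and receives $2n$ pairs $(x_i,Hx_i)$, with the following property. For every compact linear $H$ and every $\mu\in P(\Ball)$,
\[
\E\big[I_\mu(\hat G)-V_\mu\big]\le C\Big((\Delta/n)^{2/(k+2)}+n^{-1/2}+\rho_n/\sqrt\eps\Big),\qquad\rho_n^2:=\frac1n\sum_{j\le n}\sigma_j^2 .
\]
Here $C$ is universal, and $k,\Delta$ are given by \eqref{eq:k} with $\beta=1$.
\end{theorem}

If $H$ is Hilbert--Schmidt, then $\rho_n=O(n^{-1/2})$, so the rates of Theorem~\ref{th:main} are unchanged. For $k\ge2$ the same is true whenever $\rho_n=O(n^{-2/(k+2)})$.

\begin{proof}
Let $P_t$ be the orthogonal projection onto $\spn(x_1,\dots,x_t)$, with $P_0=0$. The pairs determine $\hat H:=\frac1n\sum_{t=0}^{n-1}HP_t$, and the singular values of $\hat H$ are at most those of $H$. For $a\in X$,
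\[
\sum_{t=0}^{n-1}\ip{(I-P_t)a}{x_{t+1}}^2=\sum_{t=0}^{n-1}\ip{(P_{t+1}-P_t)a}{x_{t+1}}^2\le\|a\|^2 .
\]
For $x\in\Ball$ we also have $\|H(I-P_t)x\|^2\le\sum_{j\le n}\sigma_j^2\ip{(I-P_t)e_j}{x}^2+\sigma_{n+1}^2$. Put $\delta^2:=\int\|(H-\hat H)x\|^2d\mu$. Since $x_{t+1}$ is independent of $P_t$, convexity gives $\E\delta^2\le\rho_n^2+\sigma_{n+1}^2\le2\rho_n^2$.

Let $s=\delta/\sqrt\eps$, and let $G$ take values in $\Ball$. A joint law with cost at most $\eps$ for one of $H,\hat H$ has cost at most $(1+s)^2\eps$ for the other. The risk is a nonnegative concave function of the budget, so the two risks of $G$ agree up to a factor $(1+s)^2$. Both are at most $4$, and hence they differ by at most $12s$.

Run the learner of Theorem~\ref{th:main}(i) for $\hat H$, with $\beta=1$, on the remaining $n$ samples. Its excess risk for $H$ is at most its excess risk for $\hat H$ plus $24s$. The quantities \eqref{eq:k} for $\hat H$ are at most $k$ and $\Delta$. This proves the bound if $\Delta\le n$, and otherwise the bound is trivial.

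To make the learner Borel, first replace $\hat H$ by the first member of a fixed countable family that lies within $\sqrt{\eps/n}$ of it and has no larger singular values. Finite sums of rank-one operators built from countable dense sets form such a family: shrink $\hat H$ slightly and approximate it without raising the rank. This adds at most $n^{-1/2}$ to $s$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}
We use Kirszbraun's theorem \cite{BL}: a Lipschitz map from a subset of one Hilbert space into another extends to the whole space with the same constant. The testing arguments follow Assouad and Le Cam \cite{Tsy}. Theorem~\ref{th:main}(ii) is the case $r=k$ of the next result.

\begin{theorem}[Lower bound from $r$ retained modes]\label{th:lower}
Let $2\le r\le k$ and $\Lambda=\beta/\eps$. Put $\tau=\frac12\big(1-1/(\Lambda\sigma_r^2)\big)$ and $\Delta_r=\prod_{j\le r}\sqrt\Lambda\sigma_j$. Then
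\[
\M_n(\beta)\ge\frac{\beta\tau^2}{20000}\,\kappa^2,\qquad\kappa:=\min\big\{1,(\Delta_r/n)^{1/(r+2)}\big\}.
\]
\end{theorem}

The priors have two parts. Two anchor points absorb the adversary's budget at a fixed exchange rate $\lambda$. The remaining mass forms clusters that the adversary can collapse at almost no cost, so the learner must estimate their means.

\begin{proof}
\emph{Step 1: the geometry.} Put
\[
\lambda=(1-\tau)\Lambda,\qquad w=\tau\beta,\qquad h=\sqrt\tau\,\kappa/50,\qquad q=q_\lambda .
\]
Then $\lambda\eps=\beta-w$. For $j\le r$ we have $1\le(1-2\tau)\Lambda\sigma_j^2$, and so
\[
\alpha_j^2:=\lambda\sigma_j^2-1\ge\tau\Lambda\sigma_j^2\ge\tau .
\]
On $X_r$, the function $\sqrt{-q}$ is a Euclidean norm with weights $\alpha_j$. Let $u_1,\dots,u_M$ be a maximal $h$-separated set for this norm in $\frac25e_1+\frac1{50}(\Ball\cap X_r)$. Comparing volumes gives
\begin{equation}\label{eq:M}
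M\ge\prod_{j\le r}\frac{\alpha_j}{50h}\ge\Delta_r\kappa^{-r}\ge n\kappa^2 .
\end{equation}
Since $q(e_r)<0<q(e_{k+1})$, there is a unit vector $a\in\spn(e_r,e_{k+1})$ with $q(a)=0$. As $r\ge2$, we have $|\ip{u_j}{e_r}|\le1/50$, while $\ip{u_j}{e_1}\ge0.38$. Hence
\begin{equation}\label{eq:sep}
q(u_j\pm a)\le-0.38^2\alpha_1^2+0.04\,\alpha_r^2\le-h^2,\qquad q(u_i-u_j)\le-h^2\quad(i\ne j).
\end{equation}

\emph{Step 2: the priors.} Let $D>k+1$ be large and $\omega\in\{\pm1\}^{M\times D}$. Define $\mu_\omega$ as follows. With probability $1-w$, the signal is $\pm a$ with a fair sign. With probability $w$, pick $j$ uniformly from $\{1,\dots,M\}$ and set
\[
x=u_j+\frac1{2\sqrt D}\sum_{i=1}^Ds_i\,e_{D+i},
\]
where the $s_i$ are independent signs with means $h\omega_{ji}$. All signals lie in $\Ball$. Cluster $j$ has mean
\[
z_j=u_j+\frac h{2\sqrt D}\sum_{i=1}^D\omega_{ji}\,e_{D+i}.
\]
Within it, $\zeta=x-z_j$ has $\E\|\zeta\|^2=(1-h^2)/4$ and covariance at most $I/(4D)$, and $\|Hx-Hu_j\|\le\sigma_D$. Put $V_0=\lambda\eps+w(1-h^2)/4$, so that $V_0<\beta$. Below, $o(1)$ refers to $D\to\infty$ and is uniform in $\omega$ and in the reconstruction.

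\emph{Step 3: the optimal risk is at most $V_0+o(1)$.} We have $\|z_j-u_j\|=h/2$. By \eqref{eq:sep} and $q(a)=0$, the assignment $Hu_j\mapsto z_j$, $\pm Ha\mapsto\pm a$ is $\sqrt\lambda$-Lipschitz. Extend it to $Y$, and project onto the convex hull of the points $z_j$ and $\pm a$. The resulting map $G_0$ takes values in $\Ball\cap F$, where $F$ is the span of these points and $\dim F\le M+1$.

For $x$ in cluster $j$, expanding the square gives
\[
\|G_0(v)-x\|^2\le\lambda\|v-Hu_j\|^2+\|\zeta\|^2+4\|P_F\zeta\| .
\]
For $x=\pm a$ we have $\|G_0(v)-x\|^2\le\lambda\|v-Hx\|^2$. Since $\E\|P_F\zeta\|^2\le(M+1)/(4D)$, it follows that
\[
V_{\mu_\omega}\le\lambda(\sqrt\eps+\sigma_D)^2+w(1-h^2)/4+2\sqrt{(M+1)/D}=V_0+o(1).
\]
In particular, $V_{\mu_\omega}\le\beta$ for large $D$.

\emph{Step 4: one attack against every reconstruction.} Send cluster $j$ to $v=Hu_j$. This costs at most $\sigma_D^2$ in total. Send a mass $\lambda(\eps-\sigma_D^2)\le1-w$ of anchors, equally divided between $\pm a$, to $v=0$. As $\|Ha\|^2=1/\lambda$, this costs $\eps-\sigma_D^2$. It causes a loss of at least the mass sent, because $\frac12(\|y-a\|^2+\|y+a\|^2)\ge1$ for every $y$. Leave the other anchors unperturbed. Every $G$ therefore satisfies
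\[
I_{\mu_\omega}(G)\ge V_0-\lambda\sigma_D^2+\frac wM\sum_j\|G(Hu_j)-z_j\|^2 .
\]
Writing $\hat\omega_{ji}=\frac{2\sqrt D}h\ip{\hat G(Hu_j)}{e_{D+i}}$, we obtain
\begin{equation}\label{eq:assouad}
I_{\mu_\omega}(\hat G)-V_{\mu_\omega}\ge\frac{wh^2}{4MD}\sum_{j,i}(\hat\omega_{ji}-\omega_{ji})^2-o(1).
\end{equation}

\emph{Step 5: testing.} Suppose that $\omega$ and $\omega'$ differ in one entry. By \eqref{eq:M}, the Kullback--Leibler divergence between the two laws of the sample is
\[
\frac{nw}M\,h\log\frac{1+h}{1-h}\le\frac{3nh^2}M\le\frac3{2500}.
\]
By Pinsker's inequality, their total variation distance is below $1/2$. Since $(t-1)^2+(t+1)^2\ge2$, each term $(\hat\omega_{ji}-\omega_{ji})^2$ has mean at least $1/2$ when $\omega$ is uniform. Average \eqref{eq:assouad} over $\omega$ and let $D\to\infty$. This gives $\M_n(\beta)\ge wh^2/8$, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(iii)]
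Here $p=\eps/\sigma_1^2<\beta$. Put $\delta=p(1-p)/(8\sqrt n)$. Let $\mu_\pm$ give mass $(p\pm\delta)/2$ to each of $e_1$ and $-e_1$, and the remaining mass to $0$. The maps $H_1^\dagger$ and $0$ show that $V_{\mu_+}\le p$ and $V_{\mu_-}\le p-\delta$. So both priors are allowed. For a reconstruction $G$, put $b=\ip{G(He_1)}{e_1}$.

Under $\mu_+$, send mass $p/2$ from each of $\pm e_1$ to $v=0$, and leave the rest unperturbed. This costs $\eps$ and gives $I_{\mu_+}(G)\ge p+\frac\delta2(1-b)^2$. Under $\mu_-$, send all the mass at $\pm e_1$ to $v=0$, and send mass $\delta$ from $x=0$ to $v=He_1$. This also costs $\eps$, and gives $I_{\mu_-}(G)\ge p-\delta+\delta b^2$. The two resulting lower bounds on the excess risk sum to at least $\delta/4$.

The divergence between the two laws of the sample is at most $8n\delta^2/(p(1-p))\le1/32$. So their total variation distance is below $1/2$, and one of the two expected excess risks is at least $\delta/16$.
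\end{proof}

\begin{example}[Degree of ill-posedness]
Take $\beta=1$, and let $n(\xi)$ be the least $n$ with $\M_n(1)\le\xi$. Apply Theorem~\ref{th:main}(i), and Theorem~\ref{th:lower} with $r=\#\{j:\sigma_j^2\ge2\eps\}$, for which $\tau\ge1/4$. For all sufficiently small $\eps$ and $\xi$ this gives
\[
\log n(\xi)\asymp_s\eps^{-1/(2s)}\log\frac1\xi\quad\text{if }\sigma_j=j^{-s},\qquad\quad
\log n(\xi)\asymp\log\frac1\eps\,\log\frac1{\eps\xi}\quad\text{if }\sigma_j=e^{-j}.
\]
Thus the best robust reconstruction needs fewer samples when the problem is more ill-posed.
\end{example}

\section{Comparison of Robust Objectives}\label{sec:compare}
We compare \eqref{eq:risk} with three related objectives. The first is the bound \eqref{eq:lip}. The second is the pointwise adversarial risk. The third is the exact transport objective for a robust simulator of the forward map, a task also considered in \cite{source}. The last two are
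\begin{align*}
R_\mu(G)&:=\int\sup_{\|v-Hx\|^2\le\eps}\|G(v)-x\|^2\,d\mu(x),\\
S_\mu(F)&:=\sup\big\{\E\|F(u)-Hx\|^2:\ x\sim\mu,\ \E\|u-x\|^2\le\eps\big\},\qquad F:X\to Y .
\end{align*}
For each objective, define the minimax excess risk as before, over all $\mu\in P(\Ball)$ and with $H$ known. For $U_\mu$, both the learner and the benchmark use Lipschitz maps.

\begin{theorem}[Objectives without algebraic rates]\label{th:compare}
Let $H$ have infinite rank.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item If $\eps<\sigma_1^2$, the minimax excess risk for $U_\mu$ is not $O(n^{-a})$ for any $a>0$.
\item If $\eps<\sigma_1^2$, the minimax excess risk for $R_\mu$ is at least $\eps/\sigma_1^2$ for every $n$.
\item If $\eps<1$, the minimax excess risk for $S_\mu$ is at least $\sigma_1^2\eps(1-\eps)/(1+\eps)$ for every $n$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:compare}. Part (a) shows that Theorem~\ref{th:main} does not come from Lipschitz regularization alone. Part (b) shows that it fails for a hard constraint on each measurement. Part (c) shows that the best robust forward map cannot be learned uniformly, although the best robust inverse can. For the simulator, the form \eqref{eq:q} is replaced by $\|Hx\|^2-\lambda\|x\|^2$, which has infinitely many negative directions.

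\section{Conclusion}
For a compact linear operator and a bounded prior, the link between conditional Wasserstein robustness and the truncated SVD is exact. The retained coefficients are the only variables on which an optimal reconstruction needs to depend nonlinearly, and their number fixes the exponent of the minimax learning rate.

The results assume quadratic loss and cost and a noise-free nominal law. The upper bound concerns the learner of Section~\ref{sec:upper}. We do not claim it for arbitrary minimizers of the empirical robust risk or for the Sinkhorn approximation used in \cite{source}. The lower bound uses signals in arbitrarily high dimension, so a fixed discretization may allow a faster asymptotic rate. Nonlinear forward operators remain open.

\appendix
\section{Proofs for the Algorithm in Section~\ref{sec:upper}}\label{app:online}
\subsection{Proof of Lemma~\ref{lem:mult}}
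\begin{proof}
Since $B$ is a contraction, $\gamma_t\le\Lambda\eps\le1$. Since $\psi_t\ge0$, we have $\ell_t(\theta_t)\ge-h^2\ge-1$, while $\ell_t(0)\le4$. Thus $\theta_t\gamma_t=\ell_t(\theta_t)-\ell_t(0)\ge-5$. It follows that $\theta_t|\gamma_t|\le5$, and $\theta_t\ge5\eta$ gives $\eta|\gamma_t|\le1$.

Fix $\theta\in[5\eta,1]$ and put $\Phi(s)=\theta\log(\theta/s)-\theta+s$. Then $\Phi\ge0$ and $\Phi(1)\le1$. The function $\Phi$ decreases up to $\theta$ and increases afterwards, so clipping to $[5\eta,1]$ does not increase it. Using $e^y\le1+y+y^2$ for $|y|\le1$, we get
\[
\Phi(\theta_{t+1})-\Phi(\theta_t)\le\eta\gamma_t\theta+\theta_t(e^{-\eta\gamma_t}-1)\le\eta\gamma_t(\theta-\theta_t)+5\eta^2|\gamma_t| .
\]
With $Z=\sum_t|\gamma_t|$, summation gives
\begin{equation}\label{eq:eg}
\sum_t\big(\ell_t(\theta_t)-\ell_t(\theta)\big)=\sum_t\gamma_t(\theta_t-\theta)\le\frac1\eta+5\eta Z .
\end{equation}

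To bound $Z$, use \eqref{eq:eg} with $\theta=1$. It gives $-\sum_t\gamma_t\le5n+10\sqrt n+Z/2$. Since $\gamma_t\le1$ implies $|\gamma_t|\le2-\gamma_t$, we obtain $Z\le17n+Z/2$, that is, $Z\le34n$. The right side of \eqref{eq:eg} is therefore at most $27\sqrt n$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tree}}
\begin{proof}
Write $N=N(h)$ and $N_i=N(h_i)$. By \eqref{eq:packing}, $N_i\le2^{-i}N$ for $i<i_*$.

Use the coordinates $c_o=m(o)$, and $c_a=(m(a)-m(\pi a))/h_i$ for $a\in\mathcal N_i$ with $i<i_*$. Then $\pen(m)=\sum_a\|c_a\|^2$, and $m(u)=\sum_a\varphi_a(u)c_a$ for $u\in\mathcal N_0$. Here $\varphi_o(u)=1$. For $a\in\mathcal N_i$ with $i<i_*$, we have $\varphi_a(u)=h_i$ if $a$ lies on the path from $u$ to the root, and $\varphi_a(u)=0$ otherwise.

So $m_t$ is a ridge regression with features $\varphi^s=\varphi(u_s)\in\R^{\mathcal T}$. Its values are linear combinations of $x_1,\dots,x_{t-1}$, with scalar coefficients determined by $u_1,\dots,u_{t-1}$. Hence $Cm_t$ is the ridge regression for the same features and the labels $Cx_s$.

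Let $F_t$ be the minimum of $\pen(m)+\sum_{s\le t}\|m(u_s)-Cx_s\|^2$. Put
\[
\Gamma_t=I+\sum_{s\le t}\varphi^s(\varphi^s)^\top,\qquad d_t=(\varphi^t)^\top\Gamma_{t-1}^{-1}\varphi^t,\qquad r_t=\|C(m_t(u_t)-x_t)\|\le2 .
\]
The objective at time $t-1$ equals $F_{t-1}$ plus the quadratic form of $\Gamma_{t-1}$, centered at the minimizer. Adding one square and minimizing gives $F_t-F_{t-1}=r_t^2/(1+d_t)$. Also $\det\Gamma_t=(1+d_t)\det\Gamma_{t-1}$. Therefore
\[
\sum_tr_t^2\le F_n+4\sum_t\frac{d_t}{1+d_t}\le F_n+4\log\det\Gamma_n .
\]

Regard $g$ as a function on $\mathcal T$. Then $\pen(g)\le1+9\sum_{i<i_*}N_i\le19N$, so
\[
F_n\le19N+\sum_t\|g(u_t)-Cx_t\|^2 .
\]
For the determinant, apply Hadamard's inequality, and then Jensen's inequality on each level. As $y\mapsto y\log(1+b/y)$ is increasing for $b>0$, we get
\begin{align*}
\log\det\Gamma_n&\le\log(1+n)+\sum_{i<i_*}N_i\log\Big(1+\frac{nh_i^2}{N_i}\Big)\\
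&\le\sqrt n+\sum_{i\ge0}2^{-i}N\log\Big(1+\frac{18^i\,nh^2}N\Big)\\
&\le\sqrt n+\sum_{i\ge0}2^{-i}\big(iN\log18+nh^2\big)\ \le\ \sqrt n+6N+2nh^2 .
\end{align*}
Combining these estimates proves the lemma.
\end{proof}

\section{Proof of Theorem~\ref{th:compare}}\label{app:compare}
In each part the prior has $M$ atoms of equal mass, labelled by independent fair signs $\omega_j$, and we average over these signs. Atom $j$ appears in the sample with probability at most $n/M$. If it does not appear, then $\omega_j$ is still a fair sign given the sample. In parts (a) and (b), put $b=\sqrt\eps/\sigma_1<1$.

\begin{proof}[Proof of (a)]
Choose $w\in(0,1)$ with $(1-w)/\sqrt{1-3w/4}>b$. The function $s\mapsto\sqrt{(1-w)(1-s)^2+w/4}+bs$ then has a minimizer $s\in(0,1)$. Let $Q$ be the square root at this point. Stationarity reads $(1-w)(1-s)=bQ$, so the minimum is
\[
F_*:=Q+bs=b+\frac w{4Q}.
\]

Fix an integer $d>4$, and put $M=n^2$ and $\kappa=\frac12n^{-2/d}$. By volume comparison, the unit ball of $\spn(e_2,\dots,e_{d+1})$ contains points $u_1,\dots,u_M$ that are $\kappa$-separated from each other and from $0$. Put $L=s/\sigma_1$, $\varrho=L\sigma_{d+1}\kappa/8$ and $t=4\varrho^2\le1/64$. For large $D$, let the prior give mass $(1-w)/2$ to each of $\pm e_1$, and mass $w/M$ to each point
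\[
x_j=\varrho u_j+\tfrac12\omega_je_D .
\]
Terms $o(1)$ refer to $D\to\infty$.

The assignment $\pm He_1\mapsto\pm se_1$, $\varrho Hu_j\mapsto t\omega_je_D$ is $L$-Lipschitz, because $2t=L\sigma_{d+1}\varrho\kappa$. Its Kirszbraun extension has squared error at $x_j$ at most
\[
\varrho^2+(\tfrac12-t)^2+o(1)\le\tfrac14-\tfrac t2+o(1).
\]
Therefore
\begin{equation}\label{eq:oracleU}
\inf_G\sqrt{U_\mu(G)}\le\sqrt{Q^2-wt/2}+bs+o(1)\le F_*-\frac{wt}{4Q}+o(1).
\end{equation}

We may assume that the learned map takes values in $\Ball$. We may also assume $L_{\hat G}\le\eps^{-1/2}$, since otherwise the zero map is better. Define $\Xi(\pm e_1)=\pm(1-s)e_1/Q$ and $\Xi(x_j)=\omega_je_D/(2Q)$. This function has norm $1$ in $L^2(\mu)$. Pairing it with $x-\hat G(Hx)$ gives
\[
\|x-\hat G(Hx)\|_{L^2(\mu)}\ge b\,(1-L_{\hat G}\sigma_1)+\frac w{4Q}-\frac w{2QM}\sum_j\omega_j\ip{\hat G(Hx_j)}{e_D}.
\]
Replacing $Hx_j$ by $\varrho Hu_j$ changes the last term by $o(1)$. After this replacement, each summand has mean at most $n/M=1/n$. Since $b\sigma_1=\sqrt\eps$, we find that
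\[
\E\sqrt{U_\mu(\hat G)}\ge F_*-\frac w{2Qn}-o(1).
\]

Together with \eqref{eq:oracleU}, the mean excess of $\sqrt{U_\mu}$ is at least $\frac w{4Q}(t-2/n)-o(1)$. Here $t$ is a positive constant times $n^{-4/d}$. Use $y^2-z^2\ge(y-z)^2$ for $y\ge z\ge0$, and Jensen's inequality. For large $n$, the minimax excess of $U_\mu$ is at least $c_d\,n^{-8/d}$ with $c_d>0$. As $d$ is arbitrary, (a) follows.
\end{proof}

\begin{proof}[Proof of (b)]
Take $t>0$ with $b^2+t^2\le1$, and distinct $s_1,\dots,s_M\in(0,t)$. Let $\mu$ be uniform on the points $x_j=\omega_jbe_1+s_je_2$. If $\omega_i\ne\omega_j$, then $\|Hx_i-Hx_j\|>2\sqrt\eps$. So the sign can be read off from every admissible measurement, and returning $\pm be_1$ gives $\inf_GR_\mu(G)\le t^2$.

On the other hand, $v=s_jHe_2$ is admissible for $x_j$ whatever the value of $\omega_j$. If atom $j$ is not sampled, the mean squared error at this $v$ is at least $b^2$. The mean excess risk is thus at least $(1-n/M)b^2-t^2$. Let $M\to\infty$ and $t\to0$.
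\end{proof}

\begin{proof}[Proof of (c)]
Let $\mu$ be uniform on the points $x_j=\omega_j\sqrt\eps\,e_1+\sqrt{1-\eps}\,e_{D+j}$, $1\le j\le M$. The assignment $x_j\mapsto\omega_j\sqrt\eps\,He_1$ is $L$-Lipschitz with $L^2=2\eps\sigma_1^2/(1+\eps)$. Its Kirszbraun extension gives $\inf_FS_\mu(F)\le(L\sqrt\eps+\sigma_D)^2$.

The adversary can remove the $e_1$-component of every signal at cost $\eps$. The learner's mean risk is then at least $(1-n/M)\eps\sigma_1^2$. Let $D,M\to\infty$, and note that $\eps\sigma_1^2-L^2\eps=\sigma_1^2\eps(1-\eps)/(1+\eps)$.
\end{proof}

\end{document}
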